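# Proportional Representation Beyond the Top of a Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz et al. (2024) showed that ranked preferences can be aggregated into a ranking whose every prefix satisfies proportionality for solid coalitions (PSC). We ask, for strict preferences, whether the rest of a ranking can be proportional too. For any given page size, we compute in polynomial time a ranking in which every page gives each solid coalition its lower Hare quota, as long as the coalition has candidates left. With page size one, a coalition that is entitled to $x\ge1$ positions in any window of consecutive positions, and has candidates left, receives at least $x-2\log_2x-6$ of them. A logarithmic loss is unavoidable, even for single-peaked preferences.

We then study set-valued rules whose output stays valid when candidates are deleted from its ends. Deletion from the bottom is known to be compatible with PSC. For $m$ candidates, we show that deletion from the top can be accommodated by enlarging the quota by a factor of $O(\log\log m)$. For deletion from both ends, which is Young's local independence of irrelevant alternatives, the optimal factor is $\Theta(\log m)$.

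## 1 Introduction

A long ranking is seldom used all at once. A search engine shows ten results per page, and a panel works through a list of audience questions over several sessions. The theory of proportional rankings protects minorities in the first $k$ positions, for every $k$. In particular, Aziz et al. (2024) proved that all prefixes of a ranking can satisfy Dummett's PSC simultaneously. They gave two constructions: reverse sequential rules and the Solid Coalition Refinement (SCR) rule.

One of their applications is a recommender system with a "show more" button. Their guarantee covers the first page, and the first two pages together, but not the second page. Indeed, SCR may give half of the voters at most one position on that page, however long the page is (Example 4.1). We therefore ask: *can every part of a ranking be proportional?* The question has three natural readings.

- The list is used in instalments, and each instalment should represent the coalitions of the original election.
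- The top candidates have been used or have withdrawn, and the remaining list should be a proportional ranking of the remaining candidates.
- Each stretch of the list should be a proportional ranking of the candidates in that stretch. This is what PSC means for a rule that is locally independent, as the Kemeny rule is (Young, 1995).

**Contributions.** We work with strict preferences throughout, and we show that the three readings have different answers.

For the first reading, we introduce the Flow Halving rule. It makes every page proportional and, with page size one, loses only $O(\log x)$ positions out of an entitlement of $x$ in any window (Theorem 4.2). Both guarantees apply to coalitions that still have a candidate below the window. For disjoint parties a constant loss is achievable, but for solid coalitions the logarithm is necessary (Theorem 4.3).

For the other two readings, we multiply the Hare quota by a factor $\alpha$. Under deletion from the top, $\alpha=O(\log\log m)$ suffices (Theorem 5.2), while no guarantee of the form $x-o(x)$ is possible (Theorem 5.3). Under local independence, the optimal factor is $\Theta(\log m)$ (Theorems 6.1 and 6.2). Thus no locally independent rule approximates PSC within a constant, and the two halves of this axiom together cost exponentially more than either half alone.

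| Requirement | Lower bound | Upper bound |
|---|---|---|
| Additive loss in every window | $\Omega(\log x)$ | $2\log_2x+6$ |
| Factor $\alpha$, bottom independence | | $1$ (Aziz et al., 2024) |
| Factor $\alpha$, top independence | $e/(e-1)$ as $m\to\infty$ | $O(\log\log m)$ |
| Factor $\alpha$, local independence | $\Omega(\log m)$ | $O(\log m)$ |

The upper bounds in the last two rows are for set-valued rules, while the lower bounds also cover resolute rules. We do not determine whether a constant factor suffices for top independence.

## 2 Related Work

**Proportional rankings.** Skowron et al. (2017) introduced proportional rankings for approval ballots, and Israel and Brill (2025) studied how to update them as candidates are selected. For ranked ballots, Aziz et al. (2024) established PSC for all prefixes. Micha and Kizilkaya (2026) extended this to almost-solid coalitions and showed that reverse sequential rules keep their guarantee when a suffix of the output is deleted. We also delete prefixes. Proportionality over time has been studied for metric sortition (Kalayci and Micha, 2026) and for sequences of ranked elections (Hazon et al., 2026). Independence conditions for the top and the bottom of a ranking appear in Lederer's (2026) work on sequential scoring rules.

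**Rounding and discrepancy.** Halpern et al. (2026) compress a profile into $k$ rankings that preserve its solid coalitions, by rounding a flow in the graph of the voters' prefixes. The Flow Halving rule starts from their construction. It orders the resulting rankings by repeated halving, which combines the decomposition of integral flows (Baum and Trotter, 1978) with the idea of the van der Corput sequence. For disjoint parties, Tijdeman (1980) achieves an error below one in every prefix, and hence below two in every window.

Besides flow integrality, our proofs rely on two published results, which we state where they are used. These are the discrepancy theorem of Schmidt (1972) and the existence of approximately stable committees (Jiang et al., 2020).

## 3 Preliminaries

Let $N$ be a set of $n$ voters and $C$ a set of $m\ge2$ candidates. A *profile* $R$ assigns to each voter a strict linear order of the candidates, and $R|_X$ is its restriction to $X\subseteq C$. We write an output ranking as $\rhd=(c_1,\dots,c_m)$ and its prefixes as $W_t=\{c_1,\dots,c_t\}$.

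### 3.1 Proportionality for Solid Coalitions

A voter *supports* a nonempty set $S\subseteq X$ in $R|_X$ if she prefers all of $S$ to all of $X\setminus S$. The supporters of $S$ form a solid coalition (Dummett, 1984). We denote their share of the electorate by $w_X(S)$ and write $w=w_C$. Two facts are immediate.

- **(F1)** Two sets that a voter supports in the same profile are nested.
- **(F2)** If a voter supports $S$ in $R|_X$ and $Y\subseteq X$ meets $S$, then she supports $S\cap Y$ in $R|_Y$.

**Definition 3.1 ($\alpha$-PSC).** Let $\alpha\ge1$. A committee $W\subseteq X$ of size $k$ satisfies *$\alpha$-PSC* for $R|_X$ if, for all nonempty $S\subseteq X$ and integers $\ell\ge1$ with $k\,w_X(S)\ge\alpha\ell$, we have $S\subseteq W$ or $|S\cap W|\ge\ell$. A ranking of $X$ satisfies $\alpha$-PSC if all its prefixes do.

The case $\alpha=1$ is Hare-PSC, which is implied by Droop-PSC.

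### 3.2 Windows and Pages

A *window* is a nonempty set of consecutive positions, which we identify with the candidates occupying them. Given a page size $p$, the *pages* are the windows $\{1,\dots,p\}$, $\{p+1,\dots,2p\}$, and so on.

**Definition 3.2 (Shortfall).** A set $S\subseteq C$ is *active* for a window $J$ if some member of $S$ is ranked below $J$. Its *entitlement* in $J$ is $x=w(S)|J|$, and its *shortfall* is $x-|S\cap J|$.

A prefix satisfies Hare-PSC exactly when every active set has shortfall less than one. So this definition extends PSC to arbitrary windows.

### 3.3 Local Independence

A *social preference function* (SPF) $f$ maps every profile over a nonempty subset of $C$ to a nonempty set of rankings of that subset. The number of voters is arbitrary. An SPF satisfies $\alpha$-PSC if all rankings it returns do.

**Definition 3.3 (Independence).** An SPF $f$ is *locally independent* if $\rhd\in f(R)$ implies $\rhd|_I\in f(R|_I)$ for every window $I$ of $\rhd$. It is *top independent* if this holds for every suffix $I$, and *bottom independent* if it holds for every prefix $I$.

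Local independence is the conjunction of the other two conditions. Reverse sequential rules are bottom independent by construction, so bottom independence is compatible with Droop-PSC (Aziz et al., 2024).

Call a ranking *locally $\alpha$-proportional* if $\rhd|_I$ satisfies $\alpha$-PSC for $R|_I$ for every window $I$. Call it *suffix $\alpha$-proportional* if this holds for every suffix $I$.

**Proposition 3.4.** *A locally independent SPF satisfying $\alpha$-PSC exists if and only if every profile over a nonempty subset of $C$ has a locally $\alpha$-proportional ranking. The same holds for top independence and suffix $\alpha$-proportional rankings.*

*Proof.* Every ranking returned by such an SPF has the stated property. Conversely, the property is inherited by windows (respectively, suffixes). So the SPF that returns all rankings with the property is as required. ∎

## 4 PSC in Every Window

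A ranking can be proportional in all prefixes and still leave out a large coalition for a long time.

**Example 4.1 (The second page of SCR).** Let $p\ge2$ and $B=\{b_1,\dots,b_{2p+1}\}$, and add candidates $a_1,\dots,a_p$. There are $p$ voters who rank $B$ first, in index order. For each $i$, one more voter ranks $a_i$ first and then $B$ in index order.

To extend a committee $W$, SCR repeatedly passes to a subset $S\not\subseteq W$ that maximizes the number of supporters divided by $|S\cap W|+1$. Here, every supported set contains $B$, is an initial segment of $B$, or has a single supporter. If $W=\{b_1,\dots,b_s\}$ with $s\le p-2$, the longer initial segments have value $p/(s+1)>1$, so SCR selects $b_{s+1}$. Hence the first page contains at most one $a_i$. But Hare-PSC places every $a_i$ on the first two pages. The second page thus contains at most one member of $B$, whose entitlement is $p/2$.

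### 4.1 The Flow Halving Rule

Following Halpern et al. (2026), consider the directed graph whose vertices are the prefixes of the voters' preferences, including $\emptyset$ and $C$. Its arcs join consecutive prefixes of a voter. Every path from $\emptyset$ to $C$ describes a linear order of $C$, although possibly one that no voter holds. Sending $1/n$ along each voter's path gives a flow $\varphi$ of value one, whose throughput at a nonempty vertex $S$ is $w(S)$.

A *rounding* of a flow is an integral flow in which the value, each arc flow, and each vertex throughput is the floor or the ceiling of the original quantity. A rounding exists and can be found in polynomial time: split each vertex into an arc and apply the integrality theorem for flows with lower and upper bounds.

Fix a page size $p\le m$, and let $K$ be the smallest number of the form $p2^h$ that is at least $m$. A *block* is a set of positions $\{rb+1,\dots,(r+1)b\}\subseteq\{1,\dots,K\}$, where $b=p2^j$ and $r,j\ge0$ are integers. The *Flow Halving rule* assigns to each block an integral flow whose value is the length of the block, and then reads off a ranking.

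1. The block of length $K$ receives a rounding of $K\varphi$.
2. If a block longer than $p$ has flow $F$, its first half receives a rounding $F'$ of $F/2$, and its second half receives $F-F'$.
3. The flow of each block of length $p$ is decomposed into $p$ paths, one for each position. Let $\pi_t$ be the linear order assigned to position $t$.
4. For $t=1,\dots,m$, let $c_t$ be the best candidate in $C\setminus W_{t-1}$ according to $\pi_t$.

**Theorem 4.2.** *For every strict profile and page size $p\le m$, the Flow Halving rule runs in polynomial time, and its ranking has the following properties.*

*(i) In every page, every active set has shortfall less than one.*

*(ii) In every union of consecutive pages, every active set with entitlement $x\ge1$ has shortfall at most $2\log_2x+6$.*

*In particular, for $p=1$, claim (ii) holds for every window.*

*Proof.* The graph has at most $n(m+1)$ vertices and the rule performs $O(m)$ roundings, which gives the running time. The flow $F-F'$ is nonnegative because $\lceil z/2\rceil\le z$ for every integer $z\ge0$.

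We claim that the flow of a block of length $b$ has throughput at least $\lfloor b\,w(S)\rfloor$ at every nonempty vertex $S$. This is true for $b=K$. If it is true for a block of length $2b$, then each of its halves has throughput at least
$$\big\lfloor\lfloor2b\,w(S)\rfloor/2\big\rfloor=\lfloor b\,w(S)\rfloor .$$
So at least $\lfloor b\,w(S)\rfloor$ of the paths $\pi_t$ in a block of length $b$ pass through $S$.

If $\pi_t$ passes through $S$ and $S\not\subseteq W_{t-1}$, then $c_t\in S$. Hence an active set with entitlement $y$ in a block receives at least $\lfloor y\rfloor$ of its positions. This proves (i). An incomplete last page needs no argument, as no set is active for a window containing position $m$.

For (ii), let $S$ be active for a union $J$ of consecutive pages, and partition $J$ into the maximal blocks it contains. At most two of them have the same length. Indeed, among three blocks of equal length, the middle one has both neighbors inside $J$ and is therefore not maximal.

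A block in which $S$ has entitlement $y$ contributes at most $\min(1,y)$ to the shortfall. The possible values of $y$ are the numbers $w(S)p2^j\le x$. Those below one sum to less than two, and at most $\log_2x+1$ of them lie in $[1,x]$. So the shortfall is at most $2(2+\log_2x+1)$. ∎

### 4.2 A Matching Lower Bound

We use the following theorem of Schmidt (1972); see also Kuipers and Niederreiter (1974, Chapter 2). There is a constant $\gamma>0$ such that, for all $n\ge2$ and $z_1,\dots,z_n\in[0,1)$, there are $t\le n$ and $\xi\in(0,1]$ with
$$\big|\,|\{r\le t:z_r<\xi\}|-t\xi\,\big|\ge\gamma\ln n .$$
This deviation could be a surplus, whereas we need a shortfall. The proof below therefore looks for a stretch of the ranking in which little surplus is gained.

**Theorem 4.3.** *For every $n\ge2$, there is a single-peaked profile with $n$ voters in which every ranking has a window of length at most $n^3$ and an active set with shortfall at least $(\gamma\ln n-1)/2$.*

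The entitlement of this set lies between its shortfall and $n^3$. So the bound in Theorem 4.2(ii) cannot be replaced by any function in $o(\log x)$.

*Proof.* Place parties $P_1,\dots,P_n$, each with $n^3+1$ candidates, from left to right on a line. Voter $i$ starts at the rightmost candidate of $P_i$, continues leftwards to the end of the line, and then ranks the other candidates from left to right. This profile is single-peaked. Writing $Q_i=P_1\cup\dots\cup P_i$, we have $w(P_i)\ge1/n$ and $w(Q_i)\ge i/n$.

Fix a ranking. All sets $P_i$ and $Q_i$ are active for every window within the first $n^3$ positions. Let $g\ge0$ be their largest shortfall in such a window. For $0\le t\le n^3$, define
$$D(t,i)=|Q_i\cap W_t|-\frac{ti}{n},\qquad H(t,i)=\max_{0\le s\le t}D(s,i).$$
The bound on the shortfall of $Q_i$ gives
$$D(t,i)\ge D(s,i)-g\quad\text{for }s\le t,\qquad\text{and so}\qquad H(t,i)\le D(t,i)+g.\tag{1}$$
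The bounds for the parties give
$$D(t,i)=\sum_{h>i}\Big(\frac tn-|P_h\cap W_t|\Big)\le ng .$$
Thus each $H(\cdot,i)$ is nondecreasing, starts at zero, and never exceeds $ng$.

Split the first $n^3$ positions into $n^2$ windows of length $n$. In one of them, say $\{s+1,\dots,s+n\}$, the sum $\sum_iH(\cdot,i)$ grows by at most $g$. For all $t\le n$ and all $i$, we then have
$$D(s+t,i)\le H(s,i)+g\le D(s,i)+2g .$$
Together with (1), this shows that $|D(s+t,i)-D(s,i)|\le2g$.

Now put $z_r=(h-1)/n$ if $c_{s+r}\in P_h$. Given $\xi\in(0,1]$, let $i=\lceil\xi n\rceil$. Then $z_r<\xi$ if and only if $c_{s+r}\in Q_i$. Therefore, for all $t\le n$,
$$\big|\,|\{r\le t:z_r<\xi\}|-t\xi\,\big|\le2g+t\Big(\frac in-\xi\Big)\le2g+1 .$$
By Schmidt's theorem, $2g+1\ge\gamma\ln n$. ∎

## 5 PSC and Top Independence

So far, the coalitions were fixed in advance. Once the top of the ranking is deleted, however, voters who disagreed only about deleted candidates form new coalitions. The profile with which Aziz et al. (2024) rule out Rank-JR shows that this is a problem for every rule satisfying exact PSC.

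**Example 5.1.** Let $n\ge4$ be even and $C=\{a_1,\dots,a_n,d\}$. Voter $i$ ranks $a_i$ first and $d$ second. Hare-PSC for $k=n$ forces $d$ into the last position. After the first $n/2$ candidates are deleted, half of the voters support $\{d\}$, yet $d$ is not among the next $n/2$ candidates. So no ranking that satisfies Hare-PSC is suffix $\alpha$-proportional for $\alpha\le(m-1)/4$.

If the quota is relaxed for all suffixes, including the full ranking, a far smaller factor is possible. The proof uses a pessimistic estimator in the sense of Raghavan (1988).

**Theorem 5.2.** *Let $L=\lceil\log_2m\rceil$ and $\alpha=80\ln(6L)$. Every strict profile with at most $m$ candidates has a suffix $\alpha$-proportional ranking. Hence some top independent SPF satisfies $O(\log\log m)$-PSC.*

*Proof.* We fill the positions from the top. Let $X$ denote the current set of unplaced candidates. For $j\in\{1,\dots,L\}$, call a nonempty set $S\subseteq X$ *$j$-heavy* if $w_X(S)\ge2^{-j}$. The set $X$ itself is $j$-heavy. By (F1), distinct inclusion-minimal $j$-heavy sets have disjoint sets of supporters, so there are at most $2^j$ of them.

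*Rounds.* Each level $j$ divides the positions into its own sequence of rounds. At the start of a round, it lists the minimal $j$-heavy sets. A listed set is *open* until one of its members is placed. When no open set is left, the round ends and the next round of that level starts. We will choose the candidates so that all rounds are short.

Consider first a random choice. With probability $1/2$, place the favorite unplaced candidate of a uniformly random voter. Otherwise, choose a level uniformly at random and place a member of one of its open sets. The favorite of each supporter of an open set lies in that set. So if level $j$ has $h\ge1$ open sets, at least one of them is closed with probability at least
$$p_j(h)=\frac12\Big(\frac h{2^j}+\frac1L\Big).$$
For $0\le h\le2^j$, let
$$T_j(h)=\sum_{a=1}^h\frac1{p_j(a)}=\sum_{a=1}^h\frac{2^{j+1}}{a+2^j/L}\le2^{j+1}\ln(1+L).\tag{2}$$

*The potential.* Suppose that the current round of level $j$ began with $h_0$ open sets, has lasted $\tau$ steps, and has $h$ open sets left. Define
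$$z_j=\tau-2\big(T_j(h_0)-T_j(h)\big),\qquad\lambda_j=\frac1{8\min(L,2^j)},\qquad\Phi=\sum_{j=1}^Le^{\lambda_jz_j}.$$
In one step, $z_j$ increases by one. If a set is closed, it also decreases by at least $2/p$, where $p=p_j(h)\ge4\lambda_j$. Since $1-e^{-y}\ge3y/4$ for $0\le y\le1/2$, the random choice multiplies $e^{\lambda_jz_j}$ in expectation by at most
$$e^{\lambda_j}\Big(1-p\big(1-e^{-2\lambda_j/p}\big)\Big)\le e^{\lambda_j}\Big(1-\frac32\lambda_j\Big)\le e^{-\lambda_j/2}\le1-\frac1{32L}.$$
Hence some candidate multiplies $\Phi$ by at most $1-1/(32L)$, where the new value is measured before any new rounds start. We place such a candidate.

Starting a new round resets a term of $\Phi$ to one, so all resets together add at most $L$. Initially $\Phi=L$. By induction, $\Phi\le32L^2$ at all times, both before and after the resets. It follows that $z_j\le8\cdot2^j\ln(32L^2)$. By (2), every round of level $j$ therefore has length at most
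$$2^j\big(8\ln(32L^2)+4\ln(1+L)\big)\le20\cdot2^j\ln(6L)=\frac\alpha4\,2^j .$$

*Proportionality.* Let $I$ be a suffix and let $J$ consist of its first $k$ candidates. Let $S\subseteq I$ satisfy $S\not\subseteq J$ and $k\omega\ge\alpha\ell$, where $\omega=w_I(S)$. Take the smallest $j\ge1$ with $2^{-j}\le\omega$. Then $2^j\le2/\omega$, and $j\le L$ because $\omega\ge1/m$.

The rounds of level $j$ have length at most $\alpha/(2\omega)\le k/(2\ell)$. So the $\ell$ rounds following the one that contains the first position of $J$ lie entirely in $J$. At the start of each of them, the unplaced part of $S$ is nonempty. By (F2) it is $j$-heavy, and hence it contains a listed set. Each of these rounds thus places a member of $S$, which gives $|S\cap J|\ge\ell$. The claim about SPFs follows from Proposition 3.4. ∎

We next show that the new coalitions rule out an analogue of Theorem 4.2(ii). Define the *residual* entitlement and shortfall in a window $J$ as in Definition 3.2, but after deleting all candidates ranked above $J$.

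**Theorem 5.3.**

*(i) For every $\alpha<e/(e-1)$, some strict profile has no suffix $\alpha$-proportional ranking.*

*(ii) For every function $g(x)=o(x)$, there is a strict profile in which every ranking has a window and an active set whose residual shortfall exceeds $g(x)$, where $x$ is its residual entitlement.*

*Proof.* Take $n$ voters, candidates $a_1,\dots,a_n$, and a set $B$ of $n^2$ further candidates. Voter $i$ ranks $a_i$ first and all of $B$ next. Once $a_i$ is deleted, she supports what remains of $B$.

If either claim fails, there are constants $K\ge1$ and $\beta\in(0,1]$ such that, for all large $n$, some ranking has the following two properties.

- **(a)** All $a_i$ are in the first $\lceil Kn\rceil$ positions.
- **(b)** If a window $J$ within the first $2Kn$ positions is preceded by $s$ of the $a_i$, then $|J\cap B|\ge\beta|J|s/n-o(n)$, uniformly in $J$.

For (i), take $K=\alpha$ and $\beta=1/\alpha$. For (ii), take $\beta=1$ and an integer $K$ with $g(K)<K$. Here (b) holds because the residual shortfall is at most $\min(x,g(x))$, which is $o(n)$ uniformly for $x\le2Kn$.

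Fix an integer $r>K$ and consider the first $r$ disjoint windows of length $b=\lceil Kn/r\rceil$. Let $s_h$ count the $a_i$ in the first $h$ of them, and put $y_h=1-\beta s_h/n$. By (b), we have $s_{h+1}\le s_h+by_h+o(n)$, and so
$$y_{h+1}\ge(1-\beta b/n)\,y_h-o(1).$$
Moreover, $y_0=1$, and $y_r=1-\beta$ by (a). Letting first $n$ and then $r$ tend to infinity gives $1-\beta\ge e^{-\beta K}$. In case (i), this means $\alpha\ge e/(e-1)$. In case (ii), it means $0\ge e^{-K}$. Both are contradictions. ∎

## 6 PSC and Local Independence

Bottom independence costs nothing, and top independence costs at most $O(\log\log m)$. We now show that their combination is much more expensive. The reason is that a group may be solid within a window without being solid in any prefix or suffix. Such groups can make separate demands at logarithmically many window lengths.

**Theorem 6.1.** *Let $\alpha\ge1$ be an integer and $m\ge2^{27\alpha}$. Some strict profile with $m$ candidates has no locally $\alpha$-proportional ranking. Hence a locally independent SPF can satisfy $\alpha$-PSC only if $\alpha=\Omega(\log m)$.*

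*Proof.* Let $L=16\alpha$ and $k_0=2\alpha L$. For $j\in\{1,\dots,L\}$, let
$$q_j=\frac1{2^jk_0},\qquad k_j=\frac{2\alpha}{q_j},$$
and put $M=2k_L$. Since $LM=2^{11}\alpha^42^{16\alpha}\le2^{27\alpha}$, we can partition $C$ into parties $P_1,\dots,P_L$ with at least $M$ candidates each.

We describe the electorate as a probability distribution. All probabilities are rational, so a finite profile realizes it exactly. A voter has a *home party*, chosen uniformly at random. She also *likes* each candidate of $P_j$ with probability $q_j$. All these choices are independent. She ranks the candidates she likes first, with parties of higher index ahead of parties of lower index. Next come the other members of her home party, and then everyone else. Remaining ties are broken by a fixed order.

Suppose that some ranking is locally $\alpha$-proportional. Let $J$ consist of the $k$ immediate predecessors of a candidate $c$. Applying $\alpha$-PSC to the committee $J$ and the set $\{c\}$ in $R|_{J\cup\{c\}}$ shows that
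$$\text{the share of voters who prefer $c$ to all of $J$ is less than }\alpha/k.\tag{3}$$

*Step 1: Every window of length $k_0$ within the first $M$ positions meets every party.*

Suppose that such a window misses $P_j$. As $|P_j|\ge M$, some member of $P_j$ is ranked below the window. Let $c$ be the first such member, and let $J$ consist of its $k_0$ immediate predecessors. Then $J$ misses $P_j$. A voter with home party $P_j$ who likes nobody in $J$ prefers $c$ to all of $J$. The share of these voters is at least
$$\frac{1-k_0q_1}{L}=\frac1{2L}=\frac\alpha{k_0},$$
which contradicts (3).

*Step 2: For $j\in\{1,\dots,L\}$, every window $I$ of length $2k_j$ within the first $M$ positions satisfies*
$$\sum_{h\ge j}q_h|I\cap P_h|>\frac12.\tag{4}$$

Since $k_j\ge k_0$, Step 1 gives a candidate $c\in P_j$ in the second half of $I$. The set $J$ of its $k_j$ immediate predecessors lies in $I$. A voter who likes $c$, but likes nobody in $J\cap(P_j\cup\dots\cup P_L)$, prefers $c$ to all of $J$. By independence and the union bound, the share of these voters is at least
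$$q_j\Big(1-\sum_{h\ge j}q_h|I\cap P_h|\Big).$$
By (3), this is less than $\alpha/k_j=q_j/2$, which proves (4).

*Step 3: There are too few positions.*

Let $x_h$ be the fraction of the first $M$ positions held by $P_h$. These positions split into $M/(2k_j)=2^{L-j}$ windows of length $2k_j$. Summing (4) over these windows and dividing by $Mq_j$ gives
$$\sum_{h\ge j}2^{j-h}x_h>\frac1{4k_jq_j}=\frac1{8\alpha}.$$
Finally, summing over $j$ yields the contradiction
$$2=\frac L{8\alpha}<\sum_{h=1}^Lx_h\sum_{j=1}^h2^{j-h}\le2.\qquad∎$$

For the matching upper bound, we use Theorem 1 of Jiang et al. (2020), applied to voters who compare committees by their favorite members. It states that for every strict profile and integer $\kappa\ge1$, there is a set $A$ of at most $\kappa$ candidates such that each candidate is preferred to all of $A$ by fewer than $32n/\kappa$ voters. We call such a set *$\kappa$-stable*.

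**Theorem 6.2.** *Let $L=\lceil\log_2m\rceil$ and $\alpha=128L$. Every strict profile with at most $m$ candidates has a locally $\alpha$-proportional ranking. Hence some locally independent SPF satisfies $O(\log m)$-PSC.*

*Proof.* We fill the positions from the top. Level $j\in\{1,\dots,L\}$ controls the positions congruent to $j$ modulo $L$, and it divides the ranking into consecutive *phases* of length $L2^j$. At the start of each phase, it chooses a $2^j$-stable set $A$ for the profile restricted to the unplaced candidates. In each of its positions, it places an unplaced member of $A$, or an arbitrary unplaced candidate if there is none. A complete phase contains $2^j$ positions of level $j$, so all of $A$ is placed within that phase.

Let $I$ be a window and let $J$ consist of its first $k$ candidates. Let $S\subseteq I$ contain a candidate $c\notin J$, and suppose that $k\omega\ge\alpha\ell$, where $\omega=w_I(S)$. Choose $j$ such that $32/\omega\le2^j<64/\omega$. Then
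$$L2^j<\frac{64L}\omega\le\frac k{2\ell}.$$
In particular, $1\le j\le L$, and $J$ contains at least $2\ell-1\ge\ell$ complete phases of level $j$.

Consider one of these phases and its set $A$. Candidate $c$ is unplaced when the phase starts, and $S$ has $\omega n\ge32n/2^j$ supporters in $R|_I$. By stability, one of them prefers some $d\in A$ to $c$. Since $d\in I$ and this voter supports $S$ in $R|_I$, we have $d\in S$. So each of these phases contains a member of $S$, and $|S\cap J|\ge\ell$. The claim about SPFs follows from Proposition 3.4. ∎

## 7 Conclusions

For strict preferences, proportionality need not be confined to the top of a ranking. The coalitions of the original profile can receive their lower quota on every page while they have candidates left, and the optimal additive loss over all windows is $\Theta(\log x)$. If each window is instead judged as an election of its own, the optimal enlargement of the quota is $\Theta(\log m)$.

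Three questions remain open. First, our bounds for top independence leave a gap between $e/(e-1)$ and $O(\log\log m)$. Second, we have not shown that the guarantee of Theorem 4.2(ii) can be combined with exact PSC for every prefix. Example 5.1 excludes the analogous combination for top independence, but it relies on newly formed coalitions. Third, Theorems 5.2 and 6.2 give set-valued rules, and we do not know whether resolute rules can achieve the same factors.
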